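\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}
\begin{frontmatter}

\title{A short stability proof for the modified quasi-continuous
second-order feedback control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A modified quasi-continuous control with a single gain $\gamma$ was proposed
in \cite{RE2025b} for a double integrator with a measurable matched
disturbance bounded by $D$. Uniform global asymptotic stability was shown
there for $\gamma>2\sqrt{2}D^{1.5}+D+\frac12$. This note gives a shorter,
self-contained proof, which (i) needs only the necessary condition $\gamma>D$,
(ii) uses one Lyapunov function without adjustable parameters, decreasing at
least at the constant rate $\gamma-D$ until the origin is reached, and (iii)
yields the absence of overshoot and an explicit bound on the finite
convergence time for every initial state.
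\end{abstract}

\begin{keyword}
Perturbed double integrator \sep quasi-continuous control \sep
Lyapunov function \sep finite-time stability \sep non-overshooting
\end{keyword}

\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:1}

The double integrator with a bounded matched disturbance is a basic model of
robust motion control. Sliding mode methods bring its state to zero in finite
time, see e.g. \cite{Shtessel2014}, and the quasi-continuous laws of
\cite{Levant2005} do so with a discontinuity at the origin only.

A non-overshooting law of this type, built on the nonlinear damping of
\cite{Ruderman2021}, was introduced in \cite{RE2025a}. For a gain $\gamma$ and
a disturbance bound $D$, its finite-time convergence was established under
\begin{equation}\label{eq:old}
\gamma>D^{1.5}+D+\tfrac12 .
\end{equation}
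In \cite{RE2025b}, the damping was switched off in two quadrants, so that all
initial states become admissible. The main result of that paper (Theorem~6) is
the uniform global asymptotic stability of the modified loop under
\begin{equation}\label{eq:new}
\gamma>2\sqrt2\,D^{1.5}+D+\tfrac12 .
\end{equation}
Its proof takes a switched quadratic form with two auxiliary parameters,
applies Young's inequality twice, checks that compatible parameters exist, and
concludes by general Lyapunov theorems. A second argument in the same paper
gives finite-time attraction under \eqref{eq:old}, by using the results of
\cite{RE2025a}. The authors also remark, without proof, that $\gamma>D$ should
be enough.

The present note proves the theorem for every $\gamma>D$, and hence under
\eqref{eq:new}. On each side of the axis $x_1=0$, a function $V$ is given for
which a short computation shows $\dot V\le-(\gamma-D)$. The damping prevents
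any crossing of that axis, so that stability and finite-time convergence
follow by one integration. No result of the papers above is used in the proof.

Several ingredients have a known origin. The pieces of $V$ are modeled on the
minimum-time function of the double integrator and its switching parabola, see
\cite{Athans1966}. Piecewise Lyapunov functions related to the reaching time
were constructed for other second-order sliding mode algorithms in
\cite{Polyakov2012,Sanchez2012}, see also \cite{Zapf2026} for a computer-aided
search of Lyapunov functions. The ratio $x_2^2/|x_1|$, of which our variable
$\theta$ is a normalized square root, was already used in \cite{RE2025a}. The
deceleration estimate in the undamped quadrants appears in
\cite[Section~4.1]{RE2025b}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Control system}
\label{sec:2}

The plant, with the state $x=(x_1,x_2)^\top\in\mathbb{R}^2$, is
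\begin{equation}\label{eq:plant}
\dot x_1=x_2,\qquad \dot x_2=u+d,
\end{equation}
where $d$ is measurable and $\|d\|_\infty\le D$. The control of
\cite{RE2025b}, with a gain $\gamma>0$, is
\begin{equation}\label{eq:control}
u=-\gamma\,\mathrm{sign}(x_1)-
\begin{cases}
|x_2|\,x_2/|x_1| & \text{if } x_1x_2<0,\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
The closed loop is invariant under $(x,d)\mapsto(-x,-d)$. It is therefore
enough to study the half-plane $x_1>0$, where
\begin{equation}\label{eq:half}
\dot x_2=-\gamma+d+\frac{\min\{x_2,0\}^2}{x_1}.
\end{equation}

By a \emph{solution} we mean a locally absolutely continuous function
$x:[0,\tau)\to\mathbb{R}^2$, $0<\tau\le\infty$, such that $\dot x_1=x_2$, and
$\dot x_2=u+d$ at almost every instant at which $x_1\neq0$. Since $x_2$ is
continuous, $x_1$ is continuously differentiable.

\begin{rem}\label{rem:solutions}
No condition on $\dot x_2$ is imposed on the axis $x_1=0$, and
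\eqref{eq:control} is continuous off this axis. Hence all Carath\'eodory and
Filippov solutions are covered, whatever value is assigned to
$\mathrm{sign}(0)$.
\end{rem}

\begin{rem}\label{rem:necessary}
If $\gamma\le D$, then $d\equiv\gamma$ is admissible and turns every point
$(c,0)$, $c>0$, into an equilibrium. Thus $\gamma>D$ is necessary for
asymptotic stability under all admissible disturbances.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Unperturbed behavior}
\label{sec:3}

This section only motivates the choice of $V$. Let $d=0$, $x_1>0$ and
$x_2\le0$, and put $s=\sqrt{2\gamma x_1}$. On the parabola $s+x_2=0$, equation
\eqref{eq:half} gives $\dot x_2=\gamma$. This parabola is therefore a
trajectory, and it arrives at the origin after the time $s/\gamma$. It is
natural to add to $s$ the deviation from the parabola, which gives
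$V=s+|s+x_2|$.

For $x_2>0$, the state first moves away from the axis $x_1=0$. In that
quadrant we replace $x_1$, in the definition of $s$, by the farthest position
that can be reached before $x_2$ vanishes. This position is
$x_1+x_2^2/(2\gamma)$ for $d=0$, and $x_1+x_2^2/(2(\gamma-D))$ under the worst
disturbance.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Perturbed behavior}
\label{sec:4}

\subsection{Lyapunov function approach}

\begin{thm}\label{thm:main}
Let $a=\gamma-D>0$. Then the origin of \eqref{eq:plant}, \eqref{eq:control} is
globally asymptotically and finite-time stable, uniformly in
$\|d\|_\infty\le D$. More precisely, along every solution $x_1$ does not
change sign, and
\begin{equation}\label{eq:bound}
\max\bigl\{\sqrt{2\gamma|x_1(t)|},\,|x_2(t)|\bigr\}\le\max\{R-at,\,0\},
\end{equation}
where $R=|x_2(0)|+2\sqrt{2\gamma|x_1(0)|+\gamma x_2^2(0)/a}$.
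\end{thm}

\begin{pf}
Call an \emph{excursion} any maximal interval $(t_0,t_1)\subset(0,\tau)$ on
which $x_1\ne0$. Consider one, and assume by symmetry that $x_1>0$ on it. For
$x_1\ge0$, define
\begin{equation}\label{eq:V}
V=s+|s+x_2|,\quad
s=\sqrt{2\gamma x_1+\tfrac{\gamma}{a}\max\{x_2,0\}^2}.
\end{equation}
The function $V$ is continuous, and
\begin{equation}\label{eq:sandwich}
\max\bigl\{\sqrt{2\gamma x_1},\,|x_2|\bigr\}\le V\le 2s+|x_2| .
\end{equation}
For $x_1>0$, the function $s$ is continuously differentiable. So $V(x(t))$ is
locally absolutely continuous on $(t_0,t_1)$, and we can compute its
derivative almost everywhere.

\emph{Step 1: $\dot V\le-a$.} If $x_2>0$, then $\dot x_2\le-a$ by
\eqref{eq:half}. Hence $s\dot s=\gamma x_2(1+\dot x_2/a)\le0$, and
$\dot V=2\dot s+\dot x_2\le-a$.

If $x_2\le0$, put $\theta=-x_2/s\ge0$. Then $\dot s=-\gamma\theta$ and
$\dot x_2=-\gamma+2\gamma\theta^2+d$, so that
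\[
\dot s+\dot x_2=-\gamma(1+2\theta)(1-\theta)+d .
\]
Since $s+x_2=s(1-\theta)$, this gives
$\frac{d}{dt}|s+x_2|\le-\gamma|1-\theta|+D$, including the case $\theta=1$.
Therefore
\[
\dot V\le-\gamma\bigl(\theta+|1-\theta|\bigr)+D\le-\gamma+D=-a .
\]
Integration yields, for $t_0<t<t_1$,
\begin{equation}\label{eq:decay}
0<V(x(t))\le V(x(t_0))-a(t-t_0).
\end{equation}
In particular, no excursion starts at the origin.

\emph{Step 2: an excursion can end only at the origin.} Let $t_1<\tau$, so
that $x_1(t_1)=0$ and $x_2(t_1)\le0$. If $x_2(t_1)<0$, then
$x_2^2/x_1\sim|x_2(t_1)|/(t_1-t)$ as $t\uparrow t_1$. This is not integrable,
so \eqref{eq:half} forces $x_2\to+\infty$, which is absurd. Hence $x(t_1)=0$.

\emph{Step 3: conclusion.} If $t_0>0$, then $x_1(t_0)=0$, and
$\dot x_1(t_0)=x_2(t_0)\ne0$ by Step~1. Another excursion would then end at
$t_0$ away from the origin, contrary to Step~2. So there is at most one
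excursion, and it starts at $t_0=0$. On it, \eqref{eq:bound} follows from
\eqref{eq:sandwich}, \eqref{eq:decay} and $V(x(0))\le R$. After it (or
throughout, if there is none), $x_1\equiv0$ and hence $x_2\equiv0$.

Finally, $R$ is independent of $d$, continuous in $x(0)$, and zero for
$x(0)=0$. Thus \eqref{eq:bound} gives uniform stability, uniform boundedness,
and $x(t)=0$ for $t\ge R/a$.
\end{pf}

Condition \eqref{eq:new} implies $\gamma>D$, so Theorem~\ref{thm:main}
contains Theorem~6 of \cite{RE2025b}. By Remark~\ref{rem:necessary}, its gain
condition cannot be weakened.

\begin{rem}\label{rem:original}
The control of \cite{RE2025a} keeps the damping term also for $x_1x_2>0$. The
only property of \eqref{eq:half} used for $x_2>0$ was $\dot x_2\le-a$, and
this damping preserves it. Hence Theorem~\ref{thm:main} also holds for that
control, on its set of admissible initial states $\{x_1\ne0\}\cup\{0\}$, with
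$\gamma>D$ in place of \eqref{eq:old}.
\end{rem}

\subsection{Existence of solutions}

Theorem~\ref{thm:main} applies to any solution on any interval $[0,\tau)$. For
completeness, we check that solutions exist for all times. We use
Carath\'eodory's theorem, see \cite[\S1]{Filippov1988}. It states that if a
right-hand side is measurable in $t$, and locally bounded and locally
Lipschitz in $x$ on an open set, uniformly in $t$, then each initial state in
this set has a unique maximal solution in it. If that solution has a finite
lifetime, it leaves every compact subset.

\begin{prop}\label{prop:existence}
Let $\gamma>D$. For every $x(0)\in\mathbb{R}^2$ and $\|d\|_\infty\le D$, the
system \eqref{eq:plant}, \eqref{eq:control} has exactly one solution on
$[0,\infty)$. It is a Filippov solution.
\end{prop}

\begin{pf}
For $x(0)=0$, the zero function is a solution, and it is the only one by
\eqref{eq:bound}. Otherwise, we may assume by symmetry that $x_1(0)>0$ or
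$x_1(0)=0<x_2(0)$. In the latter case, the motion is determined for small $t$
by $\ddot x_1=-\gamma+d$, and it enters the half-plane $x_1>0$. In this
half-plane, Carath\'eodory's theorem applies to \eqref{eq:half} and gives a
unique maximal solution, defined up to some time $t_1$.

By \eqref{eq:bound}, $t_1$ is finite and $x$ is bounded. Since also
$\dot x_2\ge-\gamma-D$, the derivative $\dot x$ is integrable on $(0,t_1)$, so
$x$ extends absolutely continuously to $t_1$. Maximality gives $x_1(t_1)=0$,
and the argument of Step~2 gives $x_2(t_1)=0$. The continuation by zero is a
solution, and it is the only one by Step~3. It satisfies Filippov's inclusion
because $0\in[-\gamma,\gamma]+d$ almost everywhere.
\end{pf}

\subsection{Numerical illustration}

The example in \cite[Section~4.3]{RE2025b} has $D=100$ and
$x(0)=(1.5,\,15)^\top$, and \eqref{eq:new} asks there for a gain of about
$2929$. The gain $\gamma=150$ is also simulated in that paper, although it
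satisfies neither \eqref{eq:old} nor \eqref{eq:new}. Theorem~\ref{thm:main}
covers it, with $a=50$ and $R=15+2\sqrt{1125}<82.1$. Under every admissible
disturbance, the origin is thus reached without overshoot before $t=1.65$.

The bound $R/a$ is not exact in general. For $d=0$ and $x(0)=(c,0)^\top$,
$c>0$, the harmonic solution of \cite[Section~3.2]{RE2025b} is
$x_1=\frac c2\bigl(1+\cos(t\sqrt{2\gamma/c})\bigr)$. It arrives at the time
$\pi\sqrt{c/(2\gamma)}$, while $R/a$ with $D=0$ equals $4\sqrt{c/(2\gamma)}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:5}

The stability theorem of \cite{RE2025b} was derived from the single inequality
$\dot V\le-(\gamma-D)$ for the function \eqref{eq:V}, together with the fact
that the damping excludes a crossing of $x_1=0$. For measurable disturbances
bounded by $D$, the closed loop is uniformly globally asymptotically stable if
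and only if $\gamma>D$. In this case every solution reaches the origin without
overshoot, within the time $R/(\gamma-D)$.

\end{document}
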